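\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bun}{\mathbf{1}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\Softmax}{Softmax}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{restated}{Theorem \ref{th:main}}

\title{One Loser at a Time: \\ A Short Proof of the Characterisation of Temperature Scaling}
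\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temperature scaling adjusts the confidence of a classifier while leaving its predicted labels alone. Mattei and Loureiro showed that no other affine transformation of the logits does this, up to shifts that the softmax ignores. We give a simpler proof of their theorem. It consists of three substitutions, treats binary and multiclass problems together, and involves neither elimination between equations nor a change of basis. The key is to consider logits for which one class loses and all the others tie. With $K$ classes, the proof inspects $K+2$ vectors, which we show to be the minimum when $K \geq 3$. The same idea settles the case of Dirichlet calibration, where the characterisation holds for $K \geq 3$ but fails for $K=2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The probabilities produced by a neural classifier are often recalibrated after training. A standard tool for this is \emph{temperature scaling}, which multiplies all logits by one positive number \citep{guo2017calibration}. Part of its appeal is that it cannot change a predicted label. Richer linear methods, such as matrix scaling \citep{guo2017calibration} and Dirichlet calibration \citep{kull2019beyond}, offer no such guarantee.

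\citet[Theorem 5.1]{mattei2026} explained why, by determining all the affine maps that preserve the argmax. This is the main new theorem of their paper, and the subject of ours. We know of two proofs: the original one, and an argument of \citet{kirscher2026} based on invariant cones. Both are elementary, but both involve calculations that can be avoided. After recalling the setting and these proofs in Section \ref{sec:setting}, our \textbf{main contributions} are:
\begin{itemize}
    \item In Section \ref{sec:main}, we obtain the full theorem from three substitutions. The complete proof, in Appendix \ref{app:main}, takes a few lines and relies on no other result.
    \item We show in Section \ref{sec:optimal} that, with at least three classes, no smaller set of test vectors can work.
    \item In Section \ref{sec:scalers}, we derive the consequences for linear scalers. Dirichlet calibration needs an extra argument, and has an exception in the binary case.
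\end{itemize}

\textbf{Notation.} The number of classes is $K \geq 2$. We write $\be_1,\ldots,\be_K$ for the standard basis of $\R^K$, $\bun_K$ for their sum, and $\bI_K$ for the identity matrix. Multiples of $\bun_K$ are called \emph{constant} vectors. The \emph{set} of indices at which $\bz$ is largest is $\argmax(\bz)$. Adding a constant vector to $\bz$ does not change this set, and $\bz$ is constant if and only if this set contains every index.

\section{What is an accuracy-preserving scaler?}
\label{sec:setting}

\subsection{Linear scalers}

A classifier turns its logits $\bz \in \R^K$ into probabilities $\bpi = \Softmax(\bz)$, where $\pi_k = e^{z_k}/\sum_{l} e^{z_l}$. A scaler replaces $\bpi$ by another probability vector. For $\beta>0$, $\bW \in \R^{K \times K}$ and $\bb \in \R^K$, we consider
\begin{align}
    p_\beta(\bz) &= \Softmax(\beta \bz) && \text{(temperature scaling)},\\
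    \tilde{p}_{\bW,\bb}(\bz) &= \Softmax(\bW \bz + \bb) && \text{(matrix scaling)},\\
    \check{p}_{\bW,\bb}(\bz) &= \Softmax(\bW \log \bpi + \bb) && \text{(Dirichlet calibration)}.
\end{align}
Borrowing a term from \citet{zhang2020mix}, we call a scaler \emph{accuracy-preserving} if its output has the same argmax as $\bz$ for every $\bz \in \R^K$. The softmax preserves the argmax, so for matrix scaling this is a property of the affine map $\bz \mapsto \bW\bz+\bb$.

\subsection{Earlier proofs}
\label{sec:earlier}

\citet[Appendix F]{mattei2026} find $\bb$ by evaluating this map at $\bzero$, and then separate the cases $K=2$ and $K\geq 3$. In the second case, they write down the ties at $\be_i+\be_j+\be_k$ and at $\be_i+\be_k$ for all distinct $i,j,k$. Subtracting these equations shows that each column of $\bW$ is constant off the diagonal. An evaluation at $\bun_K$ then determines the diagonal, and a last one at $\be_1$ gives the sign of the inverse temperature.

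\citet[Section 3.2.1 and Appendix A.2]{kirscher2026} work with the cones $\{\bz : z_i \geq z_k \text{ for all } k\}$. They use a change of basis to parametrise the matrices that leave one cone invariant, and then require invariance of all the cones, writing the calculation out for four classes.

\section{Three substitutions are enough}
\label{sec:main}

Here is the statement to be proved.\footnote{For $K=1$ it is trivially true: take $\beta=1$, $\alpha_1=w_{11}-1$ and $\gamma=b_1$.}

\begin{theorem}[\citealp{mattei2026}]
\label{th:main}
If $\bW \in \R^{K\times K}$ and $\bb \in \R^K$ satisfy
\begin{equation}
\label{eq:hyp}
    \argmax(\bW\bz+\bb) = \argmax(\bz)
\end{equation}
at every $\bz \in \R^K$, then
\begin{equation}
\label{eq:form}
    \bW = \beta \bI_K + \bun_K \ba^T \quad \text{and} \quad \bb = \gamma \bun_K
\end{equation}
for some $\beta>0$, $\ba \in \R^K$ and $\gamma \in \R$.
\end{theorem}

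Our proof, in Appendix \ref{app:main}, substitutes $\bzero$, $-\be_j$ and $\bun_K$ into Equation \eqref{eq:hyp}.

\textbf{Why the minus sign?} The obvious way to probe the $j$th column of $\bW$ is to take $\bz=\be_j$. Class $j$ then wins alone, and we only learn that the diagonal entry is the largest of the column. At $\bz=-\be_j$, class $j$ loses alone and \emph{all the other classes tie for first place}. We learn the same inequality, and also that the remaining entries of the column are equal.

\textbf{What is borrowed and what is new?} The evaluations at $\bzero$ and $\bun_K$, and the plan of showing that columns are constant off the diagonal, are due to \citet{mattei2026}. Our evaluation at $-\be_j$ replaces the rest of their proof: the binary case, the triples, the pairs, the subtraction, and the argument for positivity. The vectors $\bun_K,-\be_2,\ldots,-\be_K$ also occur in \citet[Equation 12]{kirscher2026}, as the columns of their change of basis for the first cone. In their language, our observation is that $-\be_j$ belongs to $K-1$ cones at once, which makes it unnecessary to describe the matrices preserving any one of them.

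\textbf{Do ties have to be preserved exactly?} Invariance of the cones asks only for an inclusion in place of Equation \eqref{eq:hyp}. One may also prefer to assume nothing about tied logits, which are rare in practice. The same substitutions cover both variants, as we check in Appendix \ref{app:weak}.

\begin{proposition}
\label{prop:weak}
Suppose that $\argmax(\bz) \subseteq \argmax(\bW\bz+\bb)$ for all $\bz$ in a dense subset $D$ of $\R^K$. Then Equation \eqref{eq:form} holds with $\beta \geq 0$. If the inclusion is an equality on $D$, then $\beta>0$.
\end{proposition}

\section{Could fewer test vectors be used?}
\label{sec:optimal}

Call $S \subseteq \R^K$ a \emph{test set} if every pair $(\bW,\bb)$ that satisfies Equation \eqref{eq:hyp} on $S$ also satisfies the conclusion of Theorem \ref{th:main}. As written, the original proof uses a test set whose size is of order $K^3$. Ours uses
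\begin{equation}
    \{\bzero, -\be_1, \ldots, -\be_K, \bun_K\},
\end{equation}
which is as small as possible.

\begin{proposition}
\label{prop:optimal}
For $K \geq 3$, every test set has at least $K+2$ elements.
\end{proposition}

This follows from a dimension count, given in Appendix \ref{app:optimal}. It plays no part in the proof of the theorem.

\section{Which linear scalers reduce to temperature scaling?}
\label{sec:scalers}

Theorem \ref{th:main} applies directly to matrix scaling. Dirichlet calibration is more delicate, because $\log \bpi$ ranges over a curved hypersurface that contains neither $\bzero$ nor $\bun_K$. Accuracy preservation gives Equation \eqref{eq:hyp} on this hypersurface only. When $K \geq 3$, logits with a single loser let us extend it to all of $\R^K$.

\begin{corollary}
\label{cor:scalers}
An accuracy-preserving matrix scaler $\tilde{p}_{\bW,\bb}$ equals $p_\beta$ for some $\beta>0$. If $K \geq 3$, the same is true of an accuracy-preserving Dirichlet calibrator $\check{p}_{\bW,\bb}$.
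\end{corollary}

We prove both statements in Appendix \ref{app:scalers}.

\textbf{A binary counter-example.} \citet[Corollary 1]{mattei2026} state the Dirichlet case with no condition on $K$, but the condition $K\geq 3$ is necessary. Take $K=2$, $\bW = \operatorname{diag}(2,1)$ and $\bb = (\log 2, 0)^T$. This is an instance of beta calibration \citep{kull2017beta}, and its output is proportional to $(2\pi_1^2, \pi_2)$. It is accuracy-preserving, because
\begin{equation}
    2\pi_1^2 - \pi_2 = (1+\pi_1)(\pi_1-\pi_2).
\end{equation}
Under temperature scaling, exchanging $\pi_1$ and $\pi_2$ inverts the calibrated odds of class $1$. Here these odds are $8/3$ at $\bpi=(2/3,1/3)$ and $1/3$ at $\bpi=(1/3,2/3)$, so the scaler differs from every $p_\beta$.

\section{Discussion}
\label{sec:discussion}

The rigidity of argmax-preserving affine maps has a short explanation. A tie between all classes but one forces each logit to act on its own class only, up to a common shift, so that each class has its own temperature. A tie between all classes then forces these temperatures to agree.

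Two practical points follow:
\begin{itemize}
    \item \emph{A matrix scaler is accuracy-preserving as soon as it preserves the argmax of $K+2$ fixed vectors,} and it is then temperature scaling.
    \item \emph{Binary Dirichlet calibration can preserve accuracy while being more flexible than temperature scaling.} This freedom disappears once there is a third class.
\end{itemize}

\appendix
\section*{\LARGE Appendix}

\section{Proof of Theorem \ref{th:main} (affine maps that preserve the argmax)}
\label{app:main}

\begin{restated}
If $\argmax(\bW\bz+\bb)=\argmax(\bz)$ at every $\bz\in\R^K$, then $\bW=\beta\bI_K+\bun_K\ba^T$ and $\bb=\gamma\bun_K$ for some $\beta>0$, $\ba\in\R^K$ and $\gamma\in\R$.
\end{restated}

\begin{proof}
\emph{Take $\bz=\bzero$.} All indices tie, so $\bb=\gamma\bun_K$. Hence $\bb$ affects no argmax and can be dropped.

\emph{Take $\bz=-\be_j$.} Its argmax consists of the indices other than $j$, so the column $\bW\be_j$ is smallest at exactly these indices. That is, $\bW\be_j=\alpha_j\bun_K+\beta_j\be_j$ with $\alpha_j \in \R$ and $\beta_j>0$.

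\emph{Take $\bz=\bun_K$.} All indices tie, so the sum of the columns, $\bW\bun_K=(\sum_j\alpha_j)\bun_K+(\beta_1,\ldots,\beta_K)^T$, is constant. The $\beta_j$ thus have a common value $\beta>0$, and $\bW=\beta\bI_K+\bun_K\ba^T$.
\end{proof}

\section{Proof of Proposition \ref{prop:weak} (weaker assumptions on ties)}
\label{app:weak}

\begin{proof}
Let $\bz\in\R^K$ and $i\in\argmax(\bz)$. The vectors whose only maximiser is $i$ form an open set, which contains $\bz+\varepsilon\be_i$ for all $\varepsilon>0$. So $\bz$ is a limit of points $\bz_n\in D$ with $\argmax(\bz_n)=\{i\}$. Passing to the limit in $(\bW\bz_n+\bb)_i\geq(\bW\bz_n+\bb)_k$ for each $k$ gives $i\in\argmax(\bW\bz+\bb)$. The inclusion therefore holds on all of $\R^K$.

We now repeat the proof of Appendix \ref{app:main}. At $\bzero$ and $\bun_K$, the inclusion is automatically an equality. At $-\be_j$, it says that every index other than $j$ minimises $\bW\be_j$, so this column has the same form as before, with $\beta_j\geq0$. This gives Equation \eqref{eq:form} with $\beta\geq0$. If $\beta=0$, then $\bW\bz+\bb$ is always constant, and the inclusion is strict at every nonconstant point of $D$. Such points exist by density.
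\end{proof}

\section{Proof of Proposition \ref{prop:optimal} (size of a test set)}
\label{app:optimal}

\begin{proof}
Let $S$ be a test set of finite size $n$. The affine maps $G:\R^K\to\R^K$ form a vector space of dimension $K(K+1)$. Let $V$ be the subspace of those for which, at each $\bz\in S$, the entries of $G(\bz)$ indexed by $\argmax(\bz)$ are all equal. We bound $\dim V$ from both sides.

A nonconstant $\bz\in S$ has at most $K-1$ maximisers, so it imposes at most $K-2$ linear conditions on $G$. A constant $\bz$ imposes $K-1$. At most two constant vectors need to be counted, since an affine map that sends two distinct points of the line $\R\bun_K$ into that line sends the whole line into itself. Hence
\begin{equation}
    \dim V\geq K(K+1)-n(K-2)-2.
\end{equation}

Now let $G\in V$. For small $\varepsilon>0$, the map $\bz\mapsto\bz+\varepsilon G(\bz)$ preserves the argmax on $S$: the maximisers stay tied, and their finitely many strict leads over other indices survive. Since $S$ is a test set, this map belongs to the vector space
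\begin{equation}
    U=\{\bz\mapsto\beta\bz+(\ba^T\bz+\gamma)\bun_K \;:\; \beta,\gamma\in\R,\ \ba\in\R^K\}.
\end{equation}
The identity is also in $U$, so $G\in U$. Thus $\dim V\leq\dim U\leq K+2$.

Together, the two bounds give $n(K-2)\geq K^2-4$. Dividing by $K-2>0$ yields $n\geq K+2$.
\end{proof}

\section{Proof of Corollary \ref{cor:scalers} (matrix scaling and Dirichlet calibration)}
\label{app:scalers}

\begin{proof}
For matrix scaling, we conclude as \citet{mattei2026} do. By Theorem \ref{th:main}, $\bW\bz+\bb$ differs from $\beta\bz$ by a constant vector. The softmax ignores this difference, so $\tilde{p}_{\bW,\bb}=p_\beta$.

For Dirichlet calibration, it suffices to show that $\bs=\bW\bun_K$ is constant. Indeed, $\bz-\log\bpi$ is a constant vector, so $\bW\bz-\bW\log\bpi$ is then constant too. This gives $\check{p}_{\bW,\bb}=\tilde{p}_{\bW,\bb}$, and the first case applies.

Fix two indices $i \neq k$. Since $K\geq3$, there is a third index $j$. For $t\geq0$, the logits $\bz=-t\be_j$ give
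\begin{equation}
    \log\bpi=-t\be_j-L(t)\bun_K, \quad\text{where } L(t)=\log(K-1+e^{-t}).
\end{equation}
Both $i$ and $k$ maximise $\bz$, so the $i$th and $k$th entries of $\bW\log\bpi+\bb$ are equal:
\begin{equation}
    (s_i-s_k)L(t)=b_i-b_k-t(w_{ij}-w_{kj}) \quad\text{for all } t\geq0.
\end{equation}
The right-hand side is affine in $t$. The function $L$ is not, being bounded and nonconstant on $[0,\infty)$. Therefore $s_i=s_k$.
\end{proof}

\end{document}
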